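# The Re-solving Cost of Fairness in Dynamic Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of $T$ sequentially arriving divisible resources to agents with linear utilities, drawn IID from a known finite distribution, under the Hölder-mean welfare $w_q$. Balseiro and Xia (2022) obtain bounded regret with a static policy for every finite $q$, but with $O(\log\log T)$ re-solves for the egalitarian welfare $q=-\infty$. We ask how many re-solves a given degree of fairness requires. For generic instances we determine the optimal regret with $K$ re-solves, up to constants independent of $T$, $K$ and $q$, when $T$ and $|q|$ are large. If re-solves may occur at stopping times, it is $\min\{\delta,|q|\delta^2/T\}$ with $\delta=T^{1/2^{K+1}}$. If they must be scheduled, $\delta$ gains an explicit logarithmic factor. Consequently, $\log_2\log|q|+O(1)$ re-solves are necessary and sufficient to keep regret below a fixed, large enough level over all horizons. Under the egalitarian welfare the count is $\log_2\log T+O(1)$. Among instances with a unique positive dual solution we characterize the exceptions: they admit an efficient riskless allocation rule, and for them two re-solves suffice.

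## 1. Introduction

Food banks, organ registries and advertising platforms often divide incoming supply by a posted rule that gives each recipient a share of each type of resource. Revising the rule takes computation, communication and sometimes approval. A planner therefore wants to know how often it must be revised, and whether a stronger concern for fairness calls for more revisions.

Balseiro and Xia (2022) study this setting under the Hölder means $w_q$, which run from the Nash welfare ($q=0$) to the egalitarian welfare ($q=-\infty$). For finite $q$, they show that the fluid policy has bounded regret against the hindsight optimum without any revision. At $q=-\infty$ its regret can be of order $\sqrt T$, and their policy $\mathsf{BIRT}$ restores bounded regret with $O(\log\log T)$ re-solves.

Since $w_q\to w_{-\infty}$, the first guarantee must deteriorate as $q$ decreases. Indeed, the constant in its proof grows exponentially in $|q|$. The two results do not say what happens between the regimes, or whether a growing number of re-solves is needed.

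**Contributions.** We call any change of the static policy a *re-solve*, and write $a=1-q$ for the degree of inequality aversion.

First, we give a policy that uses any budget of $K$ re-solves on a deterministic schedule independent of $q$. Its guarantee holds for every instance, degenerate or not, and is uniform in $T$, $K$ and $q\le0$ (Theorem 1). Stopping times remove a logarithmic factor from this guarantee on regular instances (Theorem 2).

Second, we prove matching lower bounds (Theorem 3). They hold instance by instance, however the static policies are chosen. Taking the worst horizon gives the cost of fairness (Corollary 1), whose first cases appear in Table 1.

Third, we show that divisibility sometimes lets the planner cancel the arrival noise at no loss of efficiency. This gives a dichotomy for regular instances: bounded egalitarian regret takes either at most two re-solves or $\log_2\log T+O(1)$ of them (Theorem 4).

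| Re-solves | Egalitarian, stopping times | Egalitarian, scheduled | Worst horizon, stopping times | Worst horizon, scheduled |
|---|---|---|---|---|
| 0 | $T^{1/2}$ | $T^{1/2}$ | $a$ | $a$ |
| 1 | $T^{1/4}$ | $(T\log T)^{1/4}$ | $a^{1/3}$ | $(a\log a)^{1/3}$ |
| 2 | $T^{1/8}$ | $(T\log^3T)^{1/8}$ | $a^{1/7}$ | $(a\log^3a)^{1/7}$ |

*Table 1. Exact order of the optimal regret on generic instances, for large $T$ or large finite $a$.*

### 1.1. Related work

**Fair allocation.** Our model is that of Balseiro and Xia (2022). Yang, Kumar and Kroer (2026) obtain $\tilde O(1)$ regret for each fixed finite $q<1$ without knowing the distribution. Their policies adapt in every period.

**Dynamic resource allocation.** The closest results are upper bounds for linear objectives. Reiman and Wang (2008) attain $O(T^{1/4+\varepsilon})$ regret with one re-solve. Under nondegeneracy, Jasin and Kumar (2012) attain $O(T^{1/2^{K+1}})$ with $K$ adaptively timed re-solves and constants that depend on $K$. Our Theorem 2 is a counterpart of their result. Bumpensanti and Wang (2020) and Banerjee and Freund (2024) obtain bounded regret with $O(\log\log T)$ re-solves, in expectation in the latter work. Li, Wang and Zhang (2024) attain $O(T^{(1/2+\varepsilon)^{K+1}})$ with a fixed schedule and no nondegeneracy assumption. Theorems 1 and 3 give, in the present model, the exact logarithmic factor in place of this $\varepsilon$.

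We are not aware of an earlier instance-wise lower bound matching these rates. Simchi-Levi, Xu and Zhao (2019) give instance-wise bounds on the switches needed for sublinear regret in revenue management. Our lower bounds count changes of the allocation rule. They do not restrict methods that solve few programs but adjust their decisions in every period, such as those of Gupta (2024) and Li et al. (2024).

**Multistage procedures.** Iterates of $\sqrt{x\log x}$, which underlie our schedule, appear in the optimal multistage sampling of Bartroff (2006). Doubly logarithmic numbers of rounds also arise in batched bandits (Perchet et al. 2016), where the cause is learning.

### 1.2. Notation

We write $\Delta_n$ for the probability simplex, $\mathbf 1$ for the all-ones vector, $u*v$ for the element-wise product, and $|\cdot|$ for the Euclidean norm. For $X\in\mathbb R^L$ and $\xi\in\mathbb R^{L\times n}$, the matrix $X\circ\xi$ has rows $X_\ell\xi_\ell$. Positive constants $c,C$ may change from line to line. **All constants, including those in $\asymp$ and the thresholds $a_0,T_0$, depend only on the arrival distribution**, unless stated otherwise.

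## 2. Problem formulation

There are $n\ge2$ agents and $L$ resource types. Type $\ell$ has utility vector $\beta_\ell\in[0,1]^n$. In each of $T$ periods one resource arrives and is divided irrevocably.

Let $N_t\in\mathbb N^L$ count the arrivals of each type by time $t$. Let $Y_t\in\mathbb R_+^{L\times n}$ record the amounts allocated, so $Y_t\mathbf 1=N_t$. The utilities are $B_t=U(Y_t)$, where $U(y)=\sum_\ell\beta_\ell*y_\ell$. For a welfare metric $w$, define
$$\Phi(B,N)=\max\{w(B+U(y)):\ y\ge0,\ y\mathbf 1=N\}.$$
The hindsight optimum is $\mathsf{OPT}=\Phi(0,N_T)$. The regret of a policy is $\mathcal R_T=\mathbb E[\mathsf{OPT}-w(B_T)]$.

### 2.1. Welfare metric

We take $w=w_q$ with $q\in[-\infty,0]$, where $w_q(B)=(\frac1n\sum_i(B^i)^q)^{1/q}$, extended by continuity. Thus $w_0$ is the geometric mean and $w_{-\infty}$ is the minimum. These metrics are concave, monotone and positively homogeneous.

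With $a=1-q\in[1,\infty]$, put
$$\psi(x)=\min\{x,\ ax^2/T\},$$
read as $\psi(x)=x$ when $a=\infty$. This will be the welfare cost of missing the optimal balance of utilities by $x$. For $\theta\ge1$ and a random variable $Z\ge0$,
$$\theta\psi(x)\le\psi(\theta x)\le\theta^2\psi(x),\qquad \psi(1)\ge1/T,\qquad \mathbb E\psi(Z)\le\psi\big(\sqrt{\mathbb EZ^2}\big).\tag{1}$$

### 2.2. Arrival model

Types are IID with known probabilities $p_\ell>0$. Write $P$ for this distribution and $\underline p=\min_\ell p_\ell$. For weights $\lambda\in\mathbb R^n_+$, define the prices and the efficient pairs by
$$\pi_\ell(\lambda)=\max_i\lambda^i\beta_\ell^i,\qquad E(\lambda)=\{(\ell,i):\lambda^i\beta^i_\ell=\pi_\ell(\lambda)\}.$$
By linear programming duality, the egalitarian optimum is
$$\Phi(0,N)=\min_{\lambda\in\Delta_n}\pi(\lambda)\cdot N.\tag{2}$$
Let $\Lambda$ be the set of minimizers when $N=p$. A *static policy* is a matrix $\xi\in\Delta_n^L$, whose row $\xi_\ell$ divides every resource of type $\ell$.

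**Definition 1.** The distribution $P$ is

- *binding* if every $\lambda\in\Lambda$ is strictly positive;
- *regular* if it is binding and $\Lambda$ is a single point;
- *hedgeable* if, for some $\lambda\in\Lambda$, a static policy $\xi$ supported on $E(\lambda)$ satisfies $\beta_\ell*\xi_\ell-\beta_{\ell'}*\xi_{\ell'}\in\mathbb R\mathbf 1$ for all $\ell,\ell'$.

We call such a policy a *hedge*. Under a hedge, the differences between agents' utilities evolve deterministically, though they need not stay constant. With at least three types, generic instances are regular and not hedgeable.

**Lemma 1.** *If all $\beta_\ell^i>0$, then $P$ is binding, and it is regular for all $p$ outside finitely many hyperplanes. If in addition $L\ge3$, no $2\times2$ minor of $\beta$ vanishes, and no agent values two types equally, then $P$ is not hedgeable.*

### 2.3. Re-solving budget

Let $\mathcal F_t$ be the history by time $t$, including any random seed. A *triggered policy with $K$ re-solves* consists of stopping times $0=t_0\le t_1\le\dots\le t_{K+1}=T$ and $\mathcal F_{t_k}$-measurable static policies $\xi^k$. It applies $\xi^k$ during epoch $k$, the interval $(t_k,t_{k+1}]$. We write $\tau_k=T-t_k$.

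The policy is *scheduled* if each $t_{k+1}$ is $\mathcal F_{t_k}$-measurable. This includes deterministic schedules, and hence the fluid policy and $\mathsf{BIRT}$. Let $\mathcal R^{\rm trg}_{T,K}(q)\le\mathcal R^{\rm sch}_{T,K}(q)$ be the infimal regrets in the two classes.

Our rates are expressed through
$$h_k=1+2^{-k}\log T,\qquad \sigma_k=T^{2^{-k}}h_k^{1-2^{-k}},\qquad \delta^{\rm sch}=\sqrt{\sigma_K},\qquad \delta^{\rm trg}=T^{2^{-(K+1)}}.$$
Since $h_k/2\le h_{k+1}\le h_k$,
$$\sigma_kh_k/4\le\sigma_{k+1}^2\le\sigma_kh_k,\qquad h_k\le e^{h_k-1}\le\sigma_k\le e^{2h_k}.\tag{3}$$
In particular, $T=\sigma_0\ge\sigma_1\ge\dots\ge1$.

## 3. Policies with a budget of re-solves

We modify $\mathsf{BIRT}$ in two ways. The schedule contracts at essentially a square-root rate, and every planned allocation is reduced by a reserve before it is implemented.

**Algorithm 1: Backward Infrequent Re-solving with Shrinkage ($\mathsf{BIRS}$).**

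*Input:* horizon $T\ge3$, budget $K$, parameter $A\ge1$.

1. Replace $K$ by $\min\{K,\lceil\log_2\log T\rceil\}$. Set $\tau_k=\min\{T,\lceil A\sigma_k\rceil\}$ for $0\le k\le K$.
2. At time $t_k=T-\tau_k$, compute a *plan* $z^k$ that is optimal for $\Phi(B_{t_k},\tau_kp)$.
3. If $k<K$, choose each row $\xi^k_\ell\in\Delta_n$ with entries proportional to
$$\Big((z^k)^i_\ell-\frac{\tau_{k+1}p_\ell}{2n}\Big)_+.$$
If $k=K$, set $\xi^K_\ell=z^K_\ell/(\tau_Kp_\ell)$.
4. Apply $\xi^k$ throughout epoch $k$.

Shrinkage is what permits the faster schedule. Under hard thresholding at a level of order $\tau_{k+1}/\tau_k$, a share just above the threshold keeps a reserve of order $\tau_{k+1}^2/\tau_k$. Protecting it from noise of order $\sqrt{\tau_k}$ requires $\tau_{k+1}\gg\tau_k^{3/4}$. Shrinkage gives every share in use a reserve of order $\tau_{k+1}$.

### 3.1. Performance analysis

**Theorem 1.** *For every $P$ there is a choice of $A$ such that, for all $T\ge3$, $K\ge0$ and $q\in[-\infty,0]$,*
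$$\mathcal R_T(\mathsf{BIRS})\le C\,\psi(\delta^{\rm sch}).$$

For $T\le2$, any policy satisfies this bound. Uniformity in $q$ rests on two lemmata. The first says that optimal allocations are stable, with a constant that ignores the curvature of the welfare metric.

**Lemma 2.** *Suppose every agent values some type. There is $H\ge1$, depending only on $\beta$, with the following property. For all $q\in[-\infty,0]$, $B\ge0$ and strictly positive $N,N'$, each optimizer $y$ of $\Phi(B,N)$ has an optimizer $y'$ of $\Phi(B,N')$ with $\|y-y'\|_\infty\le H\|N-N'\|_\infty$.*

The second bounds the error of linearizing the welfare.

**Lemma 3.** *Let $\kappa\in(0,1]$, $B\in[\kappa T,T]^n$, and let $g$ be a supergradient of $w_q$ at $B$. Then $g\ge0$, $g\cdot B=w_q(B)$, and*
$$0\le g\cdot B'-w_q(B')\le C_\kappa\,\psi(|B'-B|)\qquad\text{for all }B'\ge0,$$
*where $C_\kappa$ depends only on $\kappa$.*

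By Lemma 2, an epoch before the last causes no loss unless its reserve is exhausted. By Lemma 3, the last epoch costs $O(\psi(\sqrt{\tau_K}))$. All proofs are in the appendix.

### 3.2. Triggered re-solving

A scheduled policy must leave time to correct deviations of order $\sqrt{\tau_k\log\tau_k}$. A planner who monitors the utilities can wait until a correction is needed.

**Theorem 2.** *If $P$ is regular, then $\mathcal R^{\rm trg}_{T,K}(q)\le C\,\psi(\delta^{\rm trg})$ for all $T$, $K$ and $a\in[a_0,\infty]$.*

## 4. Lower bounds and the cost of fairness

**Theorem 3.** *Let $P$ be binding and not hedgeable, and let $\bullet\in\{\mathrm{sch},\mathrm{trg}\}$.*

*(i) For all $T$, $K$ and $q\in[-\infty,0]$,*
$$\mathcal R^\bullet_{T,K}(q)\ge c\,\delta^\bullet-C(1+T/a).$$

*(ii) If $P$ is also regular, then for all $T\ge T_0$, $K\ge0$ and $a\in[a_0,\infty]$,*
$$\mathcal R^\bullet_{T,K}(q)\asymp\min\{\delta^\bullet,\ a(\delta^\bullet)^2/T\}.$$

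To have small regret, the final allocation must be nearly efficient and its utilities must lie near a particular ray. Without a hedge, every static policy either wastes resources or produces noise transverse to that ray. An epoch that starts with $\tau$ periods left thus creates an error of order $\sqrt\tau$. Each period repairs at most a constant amount, so the next re-solve must leave at least of order $\sqrt\tau$ periods. Repeating this $K$ times leaves a final error of order $\delta^{\rm trg}$.

For finite $q$, the worst horizon is the one where the two terms in part (ii) meet.

**Corollary 1.** *Let $P$ be binding and not hedgeable. Uniformly over $K\ge0$ and finite $q\le0$,*
$$1+\sup_T\mathcal R^{\rm sch}_{T,K}(q)\asymp\Big[a\,(1+2^{-K}\log a)^{2^K-1}\Big]^{1/(2^{K+1}-1)}.$$
*If $P$ is regular, then also*
$$1+\sup_T\mathcal R^{\rm trg}_{T,K}(q)\asymp a^{1/(2^{K+1}-1)}.$$
*Now fix a sufficiently large tolerance $\bar R$. With or without regularity, and in either class of policies, the least number of re-solves that gives regret at most $\bar R$ is*

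- *$\log_2\log|q|+O(1)$ as $q\to-\infty$, if the tolerance must be met for every $T$;*
- *$\log_2\log T+O(1)$ as $T\to\infty$, under the egalitarian welfare.*

*The $O(1)$ terms depend on $P$ and $\bar R$.*

For comparison, $\mathsf{BIRT}$ uses $\lceil\log\log T/\log\eta\rceil$ re-solves with $\eta<4/3$, which exceeds $2.4\log_2\log T$. Its order is therefore optimal, and $\mathsf{BIRS}$ attains the optimal count up to an additive constant.

**Remark.** Balseiro and Xia experiment with $\beta_1=(1,\frac12)$ and $\beta_2=(\frac12,1)$. An efficient static policy there gives at least one type entirely to the agent who prefers it. That type changes the utility gap by $1$ in her favor, whereas the other type changes it by at most $\frac12$ in her favor. No hedge exists, so Corollary 1 covers both their degenerate and their nondegenerate instance.

### 4.1. Hedging and a dichotomy

The hypothesis that no hedge exists cannot be dropped. Take $\beta_1=(\frac12,\frac14)$, $\beta_2=(1,1)$ and $p=(\frac12,\frac12)$. This instance is regular, with $\lambda=(\frac12,\frac12)$.

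The fluid policy gives type 1 to agent 1 and splits type 2 as $(\frac14,\frac34)$. The utility gap is then a symmetric random walk, and the egalitarian regret is of order $\sqrt T$. If type 2 is instead split as $(\frac34,\frac14)$, the gap grows by exactly $\frac12$ in every period. The planner can first let agent 1 fall behind, and then close the gap at a nearly deterministic speed.

**Theorem 4.** *If $P$ is regular and hedgeable, then for all $T$ and $a\in[a_0,\infty]$,*
$$\mathcal R^{\rm sch}_{T,2}(q)\le C\,(T^{-1/6}+1/a).$$
*In particular, two re-solves give regret bounded uniformly over $T$ and $q\in[-\infty,0]$.*

For regular $P$, then, a bounded number of re-solves yields bounded egalitarian regret if and only if $P$ is hedgeable. Given $\lambda$, this is a linear feasibility condition.

### 4.2. Technical novelty

The telescoping argument behind Theorem 1 follows Bumpensanti and Wang (2020) and Balseiro and Xia (2022). To reach rates below a constant, we average out the last epoch before telescoping and charge failed epochs at second order. Lemma 2 uses the classical exchange argument for separable objectives (Granot and Skorin-Kapov 1990, Hochbaum and Shanthikumar 1990).

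The main new step is in the lower bound. It reduces both ways in which a static policy can fail, waste and imbalance, to one anti-concentration statement about the arrival counts. This handles all static policies at once and identifies hedging as the only obstruction.

## 5. Conclusion

The smooth and egalitarian regimes are two ends of one trade-off among horizon, inequality aversion and re-solving budget. On generic instances, squaring the inequality aversion costs about one more re-solve.

We have not optimized the dependence on $P$. We also leave unclassified the instances that are not binding, and those that are hedgeable but not regular. Theorem 1 applies to them, but may not be tight.

## References

- Balseiro, S. R., and S. Xia (2022). Uniformly bounded regret in dynamic fair allocation. arXiv:2205.12447.
- Banerjee, S., and D. Freund (2024). Good prophets know when the end is near. *Management Science*.
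- Bartroff, J. (2006). Optimal multistage sampling in a boundary-crossing problem. *Sequential Analysis*. arXiv:1105.2322.
- Bumpensanti, P., and H. Wang (2020). A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science*.
- Goldman, A. J., and A. W. Tucker (1956). Theory of linear programming. In *Linear Inequalities and Related Systems*.
- Granot, F., and J. Skorin-Kapov (1990). Some proximity and sensitivity results in quadratic integer programming. *Mathematical Programming*.
- Gupta, V. (2024). Greedy algorithm for multiway matching with bounded regret. *Operations Research*.
- Hochbaum, D. S., and J. G. Shanthikumar (1990). Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*.
- Jasin, S., and S. Kumar (2012). A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research*.
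- Li, G., Z. Wang, and J. Zhang (2024). Infrequent resolving algorithm for online linear programming. arXiv:2408.00465.
- Perchet, V., P. Rigollet, S. Chassang, and E. Snowberg (2016). Batched bandit problems. *Annals of Statistics*.
- Reiman, M. I., and Q. Wang (2008). An asymptotically optimal policy for a quantity-based network revenue management problem. *Mathematics of Operations Research*.
- Rockafellar, R. T. (1969). The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*.
- Simchi-Levi, D., Y. Xu, and J. Zhao (2019). Blind network revenue management and bandits with knapsacks under limited switches. arXiv:1911.01067.
- Yang, Z., R. Kumar, and C. Kroer (2026). Online generalized-mean welfare maximization: Achieving near-optimal regret from samples. arXiv:2602.10469.

## Appendix A. Proofs of Lemmata 1–3 and Theorem 1

Let $\mathcal V$ be the finite set of $\lambda$-parts of the vertices of $\{(\lambda,\pi):\lambda\in\Delta_n,\ \pi_\ell\ge\lambda^i\beta^i_\ell\ \forall \ell,i\}$. For every $N\ge0$, the minimum in (2) is attained in $\mathcal V$. Put $\Lambda_0=\mathcal V\cap\Lambda$.

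Regret is at most $T$, and $\psi(1)\ge1/T$. In proving upper bounds we may therefore assume that $T$ exceeds any fixed constant.

### A.1. Proof of Lemma 1

In an egalitarian optimum for $N=p$, every agent receives a positive amount of some type. Complementary slackness gives $\lambda^i=\min_\ell\pi_\ell(\lambda)/\beta^i_\ell>0$ for $\lambda\in\Lambda$. So $P$ is binding and $\pi$ is injective on $\Lambda$. If $\Lambda$ is not a point, it contains distinct $\lambda,\lambda'\in\mathcal V$. Then $p$ is orthogonal to the nonzero vector $\pi(\lambda)-\pi(\lambda')$.

Suppose $\xi$ is a hedge. Write $\beta_\ell*\xi_\ell=u+c_\ell\mathbf 1$ with $\min_iu^i=0$ and $c_\ell\ge0$. Since no minor vanishes, $E(\lambda)$ contains no $2\times2$ block. Hence at most one type has $c_\ell>0$, and at most one agent has $u^i>0$. At least two types therefore go entirely to that agent and give her the same utility, a contradiction. ∎

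### A.2. Proof of Lemma 2

Use variables $x=(y,v,u)$ with the equations $y\mathbf 1=N$ and $v+u\mathbf 1-U(y)=B$, and with $y,v\ge0$. For $q=-\infty$, maximize $u$. For finite $q$, require $u=0$ and maximize $\sum_i(v^i)^q/q$, or $\sum_i\log v^i$ when $q=0$. In each case the problem has the form
$$\max\Big\{\sum_jf_j(x_j):\ \mathcal Ax=(N,B)\Big\},$$
where the $f_j:\mathbb R\to[-\infty,\infty)$ are concave and $\mathcal A$ depends only on $\beta$. The hypotheses make the optimal value finite.

Let $x$ be the given optimizer for $N$, and let $x'$ be any optimizer for $N'$. Then $(x'-x,N'-N)$ lies in the subspace $\{(d,\nu):\mathcal Ad=(\nu,0)\}$.

We use the following theorem of Rockafellar (1969). A subspace has, up to scaling, finitely many nonzero vectors of minimal support. Each vector of the subspace is a sum of such vectors whose nonzero coordinates agree with it in sign.

Decompose $(x'-x,N'-N)$ in this way, and add up the summands with nonzero $\nu$-part. The result is a vector $(d,N'-N)$ in the subspace. There is no cancellation and there are finitely many directions, so $\|d\|_\infty\le H\|N'-N\|_\infty$ with $H$ depending only on $\beta$.

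Each $d_j$ lies between $0$ and $x'_j-x_j$. By concavity,
$$f_j(x_j+d_j)+f_j(x'_j-d_j)\ge f_j(x_j)+f_j(x'_j).$$
The point $x'-d$ is feasible for $N$, so its value is at most that of $x$. Hence $x+d$, which is feasible for $N'$, is optimal. ∎

### A.3. Proof of Lemma 3

Monotonicity gives $g\ge0$, and homogeneity gives $g\cdot B=w(B)$. The lower bound follows, as does $|g|\le1/\kappa$. For finite $a$, differentiation gives
$$-\nabla^2w(B)[d,d]=a\,w(B)\min_{\theta\in\mathbb R}\sum_i\omega_i\Big(\frac{d^i}{B^i}-\theta\Big)^2,\qquad \omega_i=\frac{(B^i)^q}{\sum_j(B^j)^q}.\tag{4}$$

Put $x=|B'-B|$. On the ball of radius $\kappa T/2$ about $B$, all coordinates lie in $[\kappa T/2,2T]$. There $w$ is $(4/\kappa)$-Lipschitz and, for finite $a$, its Hessian has norm at most $8a/(\kappa^2T)$. This proves the claim for $x\le\kappa T/2$.

For larger $x$, we have $g\cdot B'-w(B')\le T+x/\kappa\le3x/\kappa$ and $\psi(x)\ge\kappa x/2$. ∎

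### A.4. Proof of Theorem 1

If some agent values no type, every allocation has zero welfare. Otherwise, put $\kappa_0=\min_i\sum_\ell p_\ell\beta^i_\ell/n>0$ and $\kappa=\kappa_0^n/2$.

Let $\hat B_k=B_{t_k}+U(z^k)$ be the planned utilities. Comparison with the even split gives $w_q(\hat B_0/T)\ge\kappa_0$. On $[0,1]^n$ we have $w_q(B)\le w_0(B)\le(\min_iB^i)^{1/n}$. Hence $\hat B_0\ge2\kappa T\mathbf 1$.

Set $c_1=\underline p/(2nH)$ and $A=20/c_1^2$, and take $T$ large enough that $\lceil A\sigma_1\rceil\le\kappa T$. Truncating $K$ in Step 1 changes $\sigma_K$ by at most a factor $2e$. So assume $K\le\lceil\log_2\log T\rceil$.

Let $X^k$ be the arrival counts in epoch $k$, and define
$$N^k=X^k+\dots+X^{K-1}+\tau_Kp,\qquad V_k=\Phi(B_{t_k},N^k).$$
Since $N^0=\mathbb E[N_T\mid\mathcal F_{t_K}]$ and $\Phi(0,\cdot)$ is concave, $\mathbb E[\mathsf{OPT}]\le\mathbb EV_0$. It suffices to bound the mean of
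$$V_0-w(B_T)=\sum_{k<K}(V_k-V_{k+1})+\big(V_K-w(B_T)\big).$$

*Step 1: a typical epoch loses nothing.* For $k<K$, let $\mathcal G_k$ be the event that $X^k$ and $N^k$ are both within $c_1\tau_{k+1}$ of their means in every coordinate. By (3), $\tau_{k+1}^2/\tau_k\ge Ah_k/8$. Hoeffding's inequality then gives
$$\mathbb P(\mathcal G_k^c)\le4Le^{-5h_k}.$$

Write $\rho_\ell=\tau_{k+1}p_\ell/(2n)$ for the reserve. On $\mathcal G_k$,
$$X^k_\ell\le\tau_kp_\ell-n\rho_\ell\le\sum_i\big((z^k)^i_\ell-\rho_\ell\big)_+ .$$
Since $\mathbb EN^k=\tau_kp$, Lemma 2 gives an optimizer $y$ for $V_k$ with $\|y-z^k\|_\infty\le\min_\ell\rho_\ell$. Therefore
$$(X^k\circ\xi^k)^i_\ell\le\big((z^k)^i_\ell-\rho_\ell\big)_+\le y^i_\ell.\tag{5}$$
So $y-X^k\circ\xi^k$ is feasible for $V_{k+1}$, and $V_{k+1}\ge V_k$.

On $\mathcal G_0$, (5) also shows that $Y_{t_1}\le z^0$. The total masses of these matrices differ by $\tau_1\le\kappa T$. Hence $B_{t_1}\ge\kappa T\mathbf 1$, and every $\hat B_k$ lies in $[\kappa T,T]^n$.

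*Step 2: an atypical epoch loses little.* Suppose $\hat B_k\in[\kappa T,T]^n$. By optimality of $z^k$, there is a supergradient $g$ of $w$ at $\hat B_k$ such that $z^k$ is supported on $E(g)$. The same then holds for $\xi^k$.

Put $B'=B_{t_k}+U(N^k\circ\xi^k)$. We have
$$V_k\le g\cdot B_{t_k}+\pi(g)\cdot N^k=g\cdot B',\qquad V_{k+1}\ge w(B'),\qquad |B'-\hat B_k|\le2\tau_k.$$
Lemma 3 and (1) give $V_k-V_{k+1}\le C\tau_k^2\psi(1)$.

*Step 3: the last epoch.* We have $V_K=w(\hat B_K)$. Given $\mathcal F_{t_K}$, the vector $B_T$ has mean $\hat B_K$ and total variance at most $\tau_K$. Whenever $\hat B_K\in[\kappa T,T]^n$, Lemma 3 and (1) yield
$$\mathbb E[V_K-w(B_T)\mid\mathcal F_{t_K}]\le C\psi(\sqrt{\tau_K}).$$
This settles $K=0$.

For $K\ge1$, note that $\mathcal G_0\in\mathcal F_{t_K}$ and that $T\,\mathbb P(\mathcal G_0^c)\le C\psi(1)$. Using $\tau_k\le2A\sigma_k\le2Ae^{2h_k}$, we obtain
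$$\mathcal R_T(\mathsf{BIRS})\le C\psi(1)\Big(1+\sum_{k<K}e^{-h_k}\Big)+C\psi(\sqrt{\sigma_K}).$$
The sum is bounded because $h_k\ge2^{K-1-k}$. ∎

## Appendix B. Additional results

Throughout this appendix $P$ is binding, and **either $a=\infty$, or $P$ is regular and $a\ge a_0$**.

If $a=\infty$, let $r=\mathbf 1$. Otherwise let $r^i=(\lambda^i)^{-1/a}$, where $\Lambda=\{\lambda\}$. For $a_0$ large, $r\in[1,2]^n$ and $|r-\mathbf 1|\le C/a$. For $y\ge0$, define
$$\Gamma_\lambda(y)=\sum_{(\ell,i)\notin E(\lambda)}y^i_\ell+\operatorname{dist}(U(y),\mathbb Rr),\qquad \Gamma(y)=\min_{\lambda\in\Lambda_0}\Gamma_\lambda(y).$$
The two terms measure waste and imbalance. One period changes $\Gamma(Y_t)$ by at most $2$.

For regular $P$, we abbreviate $E=E(\lambda)$ and $\pi=\pi(\lambda)$. We write $\mathbb R^E$ for the matrices supported on $E$.

**Lemma 4.** *Let $P$ be regular. There are $\eta\in(0,1]$ and, for each $a\in[a_0,\infty]$, a linear map $M:\mathbb R^L\to\mathbb R^E$ of norm at most $C$ such that*
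$$(MN)\mathbf 1=N,\qquad U(MN)=\frac{\pi\cdot N}{\lambda\cdot r}\,r,\qquad Mp\ge\eta\ \text{ on }E.$$
*Let $\Pi$ be the orthogonal projection onto $r^\perp$. There is $\varepsilon_0\in(0,1]$ such that every $v\in r^\perp$ with $|v|\le\varepsilon_0$ equals $\Pi U(p\circ\zeta)$ for some static policy $\zeta$ supported on $E$.*

*Proof.* We first show that $y\mapsto(y\mathbf 1,U(y))$ maps $\mathbb R^E$ onto the hyperplane $\{(N,B):\pi\cdot N=\lambda\cdot B\}$. A functional $\nu\cdot N-\alpha\cdot B$ vanishes on the image exactly when $\alpha^i\beta^i_\ell=\nu_\ell$ on $E$. The pair $(\pi,\lambda)$ is one solution. Subtracting a multiple of it, we may assume $\alpha\cdot\mathbf 1=0$.

For small $|s|$, we then have $\lambda+s\alpha\in\Delta_n$ and $\pi(\lambda+s\alpha)=\pi+s\nu$. Optimality of $\lambda$ forces $p\cdot\nu=0$. Uniqueness then forces $\alpha=0$, and so $\nu=0$. Thus the map is onto. Let $S$ be a linear right inverse.

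A linear program with a finite optimum has a strictly complementary optimal pair (Goldman and Tucker 1956). Hence there is $\bar y\in\mathbb R^E$, positive on $E$, with $\bar y\mathbf 1=p$ and $U(\bar y)=(\pi\cdot p)\mathbf 1$. Writing $m=\sum_\ell N_\ell$, set
$$MN=m\bar y+S\Big(N-mp,\ \frac{\pi\cdot N}{\lambda\cdot r}\,r-m(\pi\cdot p)\mathbf 1\Big).$$
The two identities hold by construction. Also $Mp\to\bar y$ as $a\to\infty$, which gives $\eta$.

For the last claim, take $p\circ\zeta=Mp+S\big(0,\,v-\frac{\lambda\cdot v}{\lambda\cdot r}r\big)$. This matrix is nonnegative when $|v|$ is small. ∎

**Lemma 5.** *There is $\varepsilon_1>0$ with the following property. If $y\ge0$ has total mass $T$ and its row sums $N$ satisfy $|N/T-p|\le\varepsilon_1$, then*
$$\Phi(0,N)-w(U(y))\ge c\,\psi(\Gamma(y)).$$
*If $P$ is regular and $y\in\mathbb R^E$, the left side is also at most $C\psi(\Gamma(y))$.*

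*Proof.* Put $B=U(y)$. We claim that $\Phi(0,N)=\mu\,\pi(\lambda)\cdot N$ for some $\lambda\in\Lambda_0$, where $\mu=w(r)/(\lambda\cdot r)\in[\frac12,2]$.

For $a=\infty$ this follows from (2), because points of $\mathcal V\setminus\Lambda_0$ remain suboptimal near $p$. In the regular case, $\mu\lambda$ is a supergradient of $w$ along the ray through $r$, since $(r^i)^{-a}=\lambda^i$ for finite $a$. So $\mu\,\pi\cdot N$ bounds $\Phi(0,N)$ from above. It is attained by $MN$, which is nonnegative when $\varepsilon_1$ is small.

With $G(B)=\mu\lambda\cdot B-w(B)$, it follows that
$$\Phi(0,N)-w(B)=\mu\sum_{\ell,i}\big(\pi_\ell(\lambda)-\lambda^i\beta^i_\ell\big)y^i_\ell+G(B).\tag{6}$$
The first term is at least $c$ times the mass of $y$ outside $E(\lambda)$. By (1), the lower bound will follow from
$$G(B)\ge c\,\psi(\operatorname{dist}(B,\mathbb Rr)).\tag{7}$$

For $a=\infty$, (7) holds because $G(B)=\sum_i\lambda^i(B^i-\min_jB^j)$ and $\lambda>0$.

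For finite $a$, take $d\perp r$ with $|d|\le1/(2a)$, and let $s\in[0,1]$. Each $(r^i+sd^i)^q$ is within a factor $2$ of $(r^i)^q=\lambda^ir^i$. So the weights $\omega_i$ in (4) are at least $c$ at $r+sd$, and
$$\frac{\partial^2}{\partial s^2}G(r+sd)\ge ca\operatorname{dist}\big(d,\mathbb R(r+sd)\big)^2=ca\,\frac{|d|^2|r|^2}{|r|^2+s^2|d|^2}\ge \frac{ca}{2}|d|^2.$$
Both $G$ and its gradient vanish at $r$, so $G(r+d)\ge ca|d|^2$. Convexity extends this to $G(r+d)\ge c\min\{|d|,a|d|^2\}$ for all $d\perp r$ with $r+d\ge0$.

Any nonzero $B\in[0,T]^n$ equals $\theta(r+d)$ with $d\perp r$ and $0<\theta\le T$. Its distance from $\mathbb Rr$ is $\theta|d|$, and $G(B)=\theta G(r+d)$. This gives (7).

For the upper bound, the first term in (6) vanishes. Let $B^*=U(MN)$, which lies in $[cT,T]^n$. Since $\lambda\cdot(B-B^*)=0$ and $\Pi(B-B^*)=\Pi B$, we have $|B-B^*|\le C|\Pi B|=C\Gamma(y)$. Apply Lemma 3 at $B^*$ with $g=\mu\lambda$. ∎

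The counts $N_T$ satisfy the hypothesis of Lemma 5 except with probability $Ce^{-cT}$, and $\Gamma(Y_T)\le2T$. Every policy therefore satisfies
$$\mathcal R_T\ge c\,\mathbb E\psi(\Gamma(Y_T))-CTe^{-cT}.\tag{8}$$
If $P$ is regular and the policy allocates only on $E$, then
$$\mathcal R_T\le C\,\mathbb E\psi(|\Pi B_T|)+CTe^{-cT}.\tag{9}$$

**Lemma 6.** *Suppose $P$ is not hedgeable. Let $y\ge0$, let $\xi$ be any static policy, and let $X\sim\mathsf{Multinomial}(m,p)$ with $m\ge1$. Then $Z=\Gamma(y+X\circ\xi)$ satisfies:*

*(a) $\mathbb P(Z\le x)\le C(x+1)/\sqrt m$ for all $x\ge0$;*

*(b) $\mathbb P(Z>x)\ge c\exp(-Cx^2/m)$ whenever $m\ge C$ and $0\le x\le cm$;*

*(c) $\mathbb P(Z\ge c)\ge\underline p$ if $P$ is regular and $m=1$.*

*Proof.* Note that $L\ge2$, since one-type instances are hedgeable. Put $v_\ell=\beta_\ell*\xi_\ell$. For $\lambda\in\Lambda_0$, consider
$$\max\Big\{\max_{(\ell,i)\notin E(\lambda)}\xi^i_\ell,\ \ \max_{\ell,\ell'}\operatorname{dist}(v_\ell-v_{\ell'},\mathbb Rr)\Big\}.$$
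This is continuous in $(\xi,r)$, and positive at $r=\mathbf 1$ because there is no hedge. By compactness, it is at least some $c_0>0$ for all $\xi$ once $a_0$ is large. One of two cases therefore occurs.

- Some $\xi^i_\ell\ge c_0$ with $(\ell,i)\notin E(\lambda)$. Then $\Gamma_\lambda(y+X\circ\xi)\ge c_0X_\ell$.
- Some unit vector $u\perp r$ has $u\cdot(v_\ell-v_{\ell'})\ge c_0$. Then $\Gamma_\lambda(y+X\circ\xi)\ge|u\cdot U(y)+\sum_jX_j\,u\cdot v_j|$.

When $m=1$, in either case some type makes $\Gamma_\lambda\ge c_0/2$. This proves (c).

After rescaling, both cases give a number $b_\lambda$ and a vector $g_\lambda\in\mathbb R^L$, whose largest and smallest entries differ by $1$, such that
$$|g_\lambda\cdot X-b_\lambda|\le\Gamma_\lambda(y+X\circ\xi)/c_0.\tag{10}$$
The variable $g_\lambda\cdot X$ is a sum of $m$ IID terms of range $1$ and variance at least $\underline p/2$. The Berry–Esseen theorem and a union bound over $\Lambda_0$ give (a).

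For (b), let $J$ be the size of $\Lambda_0$ and put $x'=x/c_0+\sqrt{2Jm}$. In the space $\{z\in\mathbb R^L:\sum_\ell z_\ell=0\}$, each set
$$\{z:|g_\lambda\cdot(mp+z)-b_\lambda|\le2x'\}$$
is a slab of width at most $4\sqrt2\,x'$. By comparing volumes, these $J$ slabs miss some $z$ with $|z|\le Cx'$. Under the conditions of (b), $p'=p+z/m$ is a probability vector.

Under $p'$, Chebyshev's inequality shows that with probability at least $\frac12$, every $g_\lambda\cdot X$ is within $x'$ of its mean. On this event (10) gives $Z>x$. Applying Cauchy–Schwarz to the likelihood ratio,
$$\frac14\le\mathbb P(Z>x)\Big(1+\sum_\ell\frac{z_\ell^2}{m^2p_\ell}\Big)^m\le\mathbb P(Z>x)\,e^{C(1+x^2/m)}.\qquad∎$$

## Appendix C. Proofs of the remaining results

### C.1. Proof of Theorem 2

Let $Q_t=MN_t-Y_t$. Its rows sum to zero, and it lies in $\mathbb R^E$ as long as the policy allocates on $E$. Put $\theta_k=\eta2^{k-K}$. We maintain the invariants $\tau_k\ge1$ and $|Q_{t_k}|\le\theta_k\tau_k$, which hold at $k=0$.

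Given the invariants, Lemma 4 shows that
$$p\circ\xi^k=Mp+Q_{t_k}/\tau_k$$
defines a static policy supported on $E$. While it is applied,
$$W_t=Q_t-\frac{T-t}{\tau_k}\,Q_{t_k}$$
is a martingale that starts at zero and has increments bounded by a constant $C_1\ge1$.

For $k<K$, let $t_{k+1}$ be the first $t\ge t_k$ at which
$$|W_t|+C_1>\theta_k(T-t-1).$$
Then $t_{k+1}\le T-1$. Either $t_{k+1}=t_k$ or the condition failed one period earlier, and in both cases $|W_{t_{k+1}}|\le\theta_k\tau_{k+1}$. Hence $|Q_{t_{k+1}}|\le2\theta_k\tau_{k+1}$, and the invariants persist.

The stopping condition gives $\tau_{k+1}<1+(|W_{t_{k+1}}|+C_1)/\theta_k$. Optional stopping gives $\mathbb E|W_{t_{k+1}}|^2\le C_1^2\,\mathbb E\tau_k$. Thus $\mathbb E\tau_{k+1}\le C2^{K-k}\sqrt{\mathbb E\tau_k}$, and by iteration
$$\mathbb E\tau_K\le T^{2^{-K}}\prod_{j=1}^K(C2^j)^{2^{1-j}}\le C'\,T^{2^{-K}}.$$

In the last epoch $Q_T=W_T$, so $\mathbb E|Q_T|^2\le C(\delta^{\rm trg})^2$. Finally, $\Pi B_T=-\Pi U(Q_T)$. Apply (9) and (1). ∎

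### C.2. Proof of Theorem 3

We first show that, in the setting of Appendix B, there is $C_0$ such that every policy of class $\bullet$ satisfies
$$\mathbb E\psi(\Gamma(Y_T))\ge c\,\psi(\delta^\bullet)\qquad\text{whenever }\delta^\bullet\ge C_0.\tag{11}$$
In each class we choose a small constant $\varepsilon\le1/16$ first, and $C_0$ afterwards.

*Triggered policies.* Put $s_k=\varepsilon4^{k-K}T^{2^{-k}}$ and $u_k=T-\lceil s_k\rceil$. Then $s_K=\varepsilon(\delta^{\rm trg})^2\ge1$, and for $k<K$,
$$s_{k+1}/\sqrt{s_k}=4\sqrt\varepsilon\,2^{k-K}\le\tfrac12.$$
Backward induction gives $s_k\ge4s_{k+1}\ge4$. Hence $u_{k+1}-u_k\ge s_k/2$.

For $k<K$, let $F_k$ be the event that $t_k\le u_k$ and that applying $\xi^k$ throughout $(t_k,u_{k+1}]$ would give $\Gamma\le5s_{k+1}$ at time $u_{k+1}$. Let $F_K$ be the event that $t_K\le u_K$ and $\Gamma(Y_T)\le\varepsilon\sqrt{s_K}$.

Arrivals after $t_k$ are IID given $\mathcal F_{t_k}$. Lemma 6(a) therefore gives
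$$\sum_{k\le K}\mathbb P(F_k)\le C\sum_{k<K}\frac{s_{k+1}}{\sqrt{s_k}}+C\varepsilon+\frac C{\sqrt{s_K}}\le C\sqrt\varepsilon+\frac{C}{\sqrt\varepsilon\,C_0}\le\frac12.$$

Suppose no $F_k$ occurs. Let $k$ be the largest index with $t_k\le u_k$, which exists because $u_0\ge0$. If $k=K$, then $\Gamma(Y_T)>\varepsilon\sqrt{s_K}$. If $k<K$, then $t_{k+1}>u_{k+1}$, so the policy does apply $\xi^k$ until $u_{k+1}$. In that case
$$\Gamma(Y_T)>5s_{k+1}-2\lceil s_{k+1}\rceil\ge s_{k+1}\ge\varepsilon\sqrt{s_K}.$$
So $\Gamma(Y_T)\ge\varepsilon^{3/2}\delta^{\rm trg}$ with probability at least $\frac12$, which gives (11).

*Scheduled policies.* Put $s_k=\varepsilon\sigma_k$. Let $k^*$ be the first $k<K$ with $\tau_{k+1}<s_{k+1}$, and let $k^*=K$ if there is none. Because the policy is scheduled, $\{k^*=k\}\in\mathcal F_{t_k}$. Condition on $\mathcal F_{t_k}$ on this event. Then $\tau_k\ge s_k$, and the length $m$ of epoch $k$ is known.

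If $k=K$, then $m\ge s_K$. Lemma 6(b) with $x=\sqrt{s_K}$ shows that the conditional mean of $\psi(\Gamma(Y_T))$ is at least $c\psi(\sqrt{\sigma_K})$.

Suppose $k<K$. By (3), $\sigma_{k+1}/\sigma_k\le\sqrt{(1+\log\sigma_k)/\sigma_k}$. This ratio is small because $\sigma_k\ge C_0^2$. Hence $m\ge s_k/2$, and Lemma 6(b) applies with $x=3s_{k+1}$. Moreover,
$$x^2/m\le18\varepsilon h_k\le18\varepsilon(1+\log\sigma_k).$$
For small $\varepsilon$, the event $\Gamma(Y_{t_{k+1}})>3s_{k+1}$ thus has conditional probability at least $c\sigma_k^{-1/4}$.

Fewer than $s_{k+1}$ periods remain after $t_{k+1}$, so on that event $\Gamma(Y_T)>s_{k+1}$. By (1) and (3),
$$\psi(s_{k+1})\ge\varepsilon^2\sqrt{\sigma_{k+1}}\;\psi(\sqrt{\sigma_{k+1}})\ge\varepsilon^2(\sigma_k/4)^{1/4}\,\psi(\sqrt{\sigma_K}).$$
The conditional mean is again at least $c\psi(\sqrt{\sigma_K})$. Averaging over $k^*$ gives (11).

*Part (i).* For $a=\infty$, (8) and (11) give $\mathcal R_T\ge c\delta^\bullet-C$. The constant $C$ absorbs the case $\delta^\bullet<C_0$.

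For finite $a$ and $B\in[0,T]^n$,
$$\min_iB^i\le w_q(B)\le\min_iB^i+2nT/a.$$
The second inequality is trivial for $a\le2$, and otherwise follows from $w_q(B)\le n^{1/(a-1)}\min_iB^i$. So the regret of any policy under $w_q$ is at least its egalitarian regret minus $2nT/a$.

*Part (ii).* When $\delta^\bullet<C_0$, apply Lemma 6(c) to period $T$, conditionally on $\mathcal F_{T-1}$. This gives the inequality in (11) in that case too. Since $\psi(\delta^\bullet)\ge1/T$, the error term in (8) is absorbed for $T\ge T_0$. Theorems 1 and 2 supply the matching upper bounds. ∎

### C.3. Proof of Corollary 1

Fix $K$ and a class, and view $\delta=\delta^\bullet$ as a function of real $T\ge1$. The derivative of $\log\delta^2$ with respect to $\log T$ lies between $0$ and $2\cdot2^{-K}-4^{-K}\le1$. So $\delta$ is nondecreasing, $\delta^2/T$ is nonincreasing, and $1\le\delta\le\sqrt T$.

There is therefore $T^*\in[a,a^2]$ with $T^*=a\delta(T^*)$. Write $\delta^*=\delta(T^*)$. The two monotonicity properties give $\min\{\delta,a\delta^2/T\}\le\delta^*$ for every $T$. Theorems 1 and 2 then bound the supremum of the regret by $C\delta^*$. For triggered policies with $a<a_0$, use Theorem 1 with $K=0$ instead.

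For the lower bound, take $T=\lceil\varepsilon T^*\rceil$ with $\varepsilon\in(0,1)$. Then $\delta(T)\ge\sqrt\varepsilon\,\delta^*$ and $T/a\le\varepsilon\delta^*+1$. Theorem 3(i) gives regret at least $(c\sqrt\varepsilon-C\varepsilon)\delta^*-2C$. A small constant $\varepsilon$ yields $1+\sup_T\mathcal R^\bullet_{T,K}(q)\ge c\delta^*$, without regularity.

In the triggered class, $(\delta^*)^{2^{K+1}-1}=a$. In the scheduled class,
$$(\delta^*)^{2^{K+1}-1}=a\,(1+2^{-K}\log T^*)^{2^K-1}.$$
Since $\log a\le\log T^*\le2\log a$, the two displayed rates follow.

In both classes, $\delta^*$ is at most an absolute constant when $2^K\ge\log a$, and it is always at least $\exp(2^{-K-1}\log a)$. Combining the scheduled upper bound with the triggered lower bound gives the count $\log_2\log|q|+O(1)$. The egalitarian count follows in the same way from Theorems 1 and 3(i), with $T$ in place of $a$. ∎

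### C.4. Proof of Theorem 4

Let $\xi^\circ$ be a hedge, and call $D(\xi)=\Pi U(p\circ\xi)$ the drift of a static policy $\xi$. Put $m=\lfloor\varepsilon_0T/4\rfloor$ and use three epochs of lengths $T-2m$, $m$ and $m$. In epoch $j\in\{0,1,2\}$, apply
$$\xi^j=(1-\theta_j)\xi^\circ+\theta_j\zeta^j,\qquad\theta_j=T^{-j/3}.$$

Let $Z_j$ be $\Pi U(X^j\circ\zeta^j)$ minus its conditional mean, where $X^j$ counts the arrivals in epoch $j$. Using Lemma 4, choose the static policies $\zeta^j$, supported on $E$, so that
$$(T-2m)D(\zeta^0)=-m(2-\theta_1-\theta_2)D(\xi^\circ),$$
$$\theta_1mD(\zeta^1)=-Z_0,\qquad \theta_2mD(\zeta^2)=-\theta_1Z_1.$$

The first choice is possible because $|D(\xi^\circ)|\le1$. The other two are possible if $|Z_0|$ and $|Z_1|$ are at most $\varepsilon_0mT^{-1/3}$. By Hoeffding's inequality, this fails with probability at most $C\exp(-cT^{1/3})$. In that event use any static policy supported on $E$.

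Outside this event, the drifts cancel the first two noise terms, and
$$\Pi B_T=\theta_2Z_2+Z^\circ,$$
where $Z^\circ$ is the centered contribution of $\xi^\circ$. Since $\xi^\circ$ is a hedge, each increment of $Z^\circ$ is a bounded multiple of $\Pi\mathbf 1$. Also $|\Pi\mathbf 1|\le|r-\mathbf 1|\le C/a$. Therefore
$$\mathbb E|\theta_2Z_2+Z^\circ|^2\le C\,(T^{-1/3}+T/a^2).$$

By (9) and (1), the regret is at most
$$C\psi(T^{-1/6})+C\psi(\sqrt T/a)+CT\exp(-cT^{1/3})\le C\,(T^{-1/6}+1/a).$$
For $a<a_0$, Theorem 1 with $K=0$ gives regret at most $Ca_0$, which proves the last assertion. ∎
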